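# Homogeneity Tests for High-dimensional Mean Vectors and Covariance Matrices with Many Rare Categories

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guo, Song and Cui (2024) proved the asymptotic normality of categorically weighted statistics for means and covariances when the number $R$ of categories is fixed and no category is rare. We extend their limit theorems to arbitrary category probabilities, under a uniform integrability condition and a negligibility condition. The number of categories may exceed the sample size $n$. We then determine the minimax separation rates of both testing problems up to constants, and show that the extended statistics attain them. The rates hold in every dimension $p$, provided that one-dimensional projections have bounded second central moments (for means) or fourth central moments (for covariances). For means, we also require the squared distances between categories to be at most $\sqrt p$. In the largest of these models, a vanishing relative separation is detectable exactly when $R=o(n^2)$ for means and $R=o(n^{4/3})$ for covariances, if the category probabilities are comparable. For unrestricted probabilities, the thresholds become $n^{3/2}$ and $n^{7/6}$.

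*Key words and phrases:* High dimension, homogeneity, many-sample problem, minimax separation, rare categories.

## 1. Introduction

Grouping variables such as haplotypes, cell clones, and diagnosis codes often have a few common values and very many rare ones. A sample then contains categories of widely different sizes, many of which occur only once. When the response is high-dimensional, it is unclear how to calibrate a test of equal means or covariances, and how small a difference can be detected.

For means, the two-sample tests of Bai and Saranadasa (1996) and Chen and Qin (2010) have been extended in several directions. Wang and Xu (2022) allow arbitrary covariances in two large samples. Lou et al. (2023) obtain a Gaussian approximation under the null for a growing number of groups, assuming a common covariance and a diverging minimum group size. Jiménez-Gamero and Franco-Pereira (2021) treat many small samples of functional data with prescribed sizes.

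For covariances, Li and Chen (2012) study two samples, and Cai and Ma (2013) find the one-sample minimax rate for normal data. Mei et al. (2024) allow many populations, with sample sizes that grow along with the dimension.

Guo, Song and Cui (2024), hereafter GSC, regard the group label as a random variable with $R$ values. Their Theorems 2.1 and 3.1 give normal limits for means and covariances when $R$ is fixed and the probabilities are bounded away from zero. The sharp results closest to ours for rare random labels concern discrete distributions. Diakonikolas and Kane (2016) obtain the sample-size exponents $3/4$ and $2/3$ for closeness testing in Hellinger distance. Canonne et al. (2018) obtain $7/8$ and $6/7$ for the conditional independence of two binary variables. These exponents reappear below. We take three ideas from that work: discarding very small strata, hiding light categories among heavier ones, and matching three moments of two priors.

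This paper makes three contributions. (1) We prove one central limit theorem for few or many categories, common or rare, under Conditions 1 and 2 below. It contains Theorem 2.1 of GSC and, except for symmetric two-point innovations, their Theorem 3.1. (2) Under the moment and distance bounds of Section 3, we find the minimax rates jointly in $n$, $p$, $R$, and the maximal distance between categories, with no logarithmic gap. The sharp dependence on $p$ for covariances comes from a prior built on random orthonormal frames. (3) We give a data-driven calibration for many categories with comparable noise levels.

Section 2 gives the statistics and their limiting distribution, and Section 3 establishes their optimality. Section 4 discusses implementation, and Section 5 concludes. The proofs are in the Supplementary Material at the end.

## 2. Homogeneity Tests with Arbitrary Category Probabilities

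Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X\in\mathbb R^p$ and $Y$ takes countably many values, with probabilities $p_r>0$. The law of $(X,Y)$ may depend on $n$. Write $\mu_r=E(X\mid Y=r)$ and $\Sigma_r=\mathrm{var}(X\mid Y=r)$. We index the two problems by $m$:

| | parameter $\theta_r$ | kernel $h$ | $W$, given $Y=r$ |
|---|---|---|---|
| $m=1$ | $\mu_r$ | $h(x)=x$ | $X-\mu_r$ |
| $m=2$ | $\Sigma_r$ | $h(x,y)=(x-y)(x-y)^T/2$ | $(X-\mu_r)(X-\mu_r)^T-\Sigma_r$ |

Vectors carry the Euclidean inner product, and symmetric matrices carry the Frobenius inner product. Conditional moments of order $2m$ are assumed finite. The null hypothesis $H_0$ is that all $\theta_r$ are equal.

### 2.1 Measuring the differences between categories

The indices $\mathcal U$ and $\mathcal V$ of GSC are the cases $m=1$ and $m=2$ of
$$\mathcal D=\sum_{r>s}p_rp_s\|\theta_r-\theta_s\|^2=\min_x\sum_rp_r\|\theta_r-x\|^2 .$$

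Let $N_r$ be the number of observations in category $r$. We retain a category if $N_r\ge2m$. Let $\hat R$ be the number of retained categories, let $N$ be their total size, and put $w_r=N_r/N$. Sums and maxima of sample quantities run over retained categories.

Within category $r$, let $\hat\theta_r$ be the average of $h(X_I)$ over all $m$-tuples $I$ of distinct observations. Let $U_r$ be the average of $\langle h(X_I),h(X_J)\rangle$ over disjoint such tuples.

**Definition 1.** Put $D_{rr}=0$ and $D_{rs}=U_r+U_s-2\langle\hat\theta_r,\hat\theta_s\rangle$ for $r\ne s$. The test statistic is
$$S=\frac1N\sum_{r>s}N_rN_sD_{rs},$$
with $S=0$ if $\hat R\le1$.

If every category is retained, the statistics of GSC are $M_{n,p}=nS$ for $m=1$ and $T_{n,p}=n(n-1)^2S$ for $m=2$. With $\delta_r=\theta_r-\sum_sw_s\theta_s$, define
$$B=E(S\mid Y_1,\dots,Y_n)=\sum_rN_r\|\delta_r\|^2,\qquad v=\mathrm{var}(S\mid Y_1,\dots,Y_n).$$

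### 2.2 Main results for the limiting distribution

In category $r$, let $g=h-\theta_r$ be the centered kernel, evaluated at independent observations. Let $\Omega_r$ be the covariance operator of $W$, and put $\tau_r^2=\mathrm{tr}(\Omega_r^2)$. For means, $\Omega_r=\Sigma_r$.

**Condition 1.** The variables $\langle g,x\rangle^2/\langle x,\Omega_rx\rangle$, with $0/0=0$, are uniformly integrable over $n$, $r$, and $x$.

**Condition 2.** With $\eta=\infty$ when $v=0$,
$$\eta=\frac1v\max_r\left\{\|\Omega_r\|_{\rm op}^2+\frac{\tau_r^2}{N_r}+\langle\delta_r,\Omega_r\delta_r\rangle\right\}\xrightarrow{P}0 .$$

Condition 1 does not require independent components. For means, it holds whenever the one-dimensional projections have bounded kurtosis. It also holds in the independent component model with a fixed innovation law that has only a finite variance. Condition 2 prevents a single direction, or a single small category, from carrying a fixed share of the variance.

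**Theorem 2.1.** Under Conditions 1 and 2,
$$\frac{S-B}{\sqrt v}\xrightarrow{d}\mathcal N(0,1).$$
Moreover, put
$$\bar v=2\sum_r\frac{N_r(1-w_r)^2}{N_r-1}\tau_r^2+2\sum_{r\ne s}w_rw_s\mathrm{tr}(\Omega_r\Omega_s)+4\sum_rN_r\langle\delta_r,\Omega_r\delta_r\rangle .\tag{2.1}$$
For $m=1$, $v=\bar v$. For $m=2$, Condition 1 alone implies that $v\ge c\bar v$ for a constant $c>0$, and that $v/\bar v\to1$ when $\min_rN_r\to\infty$.

We apply the theorem in two regimes. The first is that of GSC, whose assumptions are as follows, with $\Sigma=\sum_rp_r\Sigma_r$.

- (G1) $R\ge2$ is fixed, and $c_1/R\le p_r\le c_2/R$.
- (G2) Given $Y=r$, $X=\mu_r+\Gamma_rZ$. The coordinates of $Z$ are i.i.d. from a fixed standardized law with a finite fourth moment.
- (G3) $p\to\infty$ and $\mathrm{tr}(\Sigma_r\Sigma_s\Sigma_k\Sigma_t)=o\{\mathrm{tr}^2(\Sigma^2)\}$.
- (G4) $(\mu_r-\mu_s)^T\Sigma_k(\mu_r-\mu_s)=o\{n^{-1}\mathrm{tr}(\Sigma^2)\}$.

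The second regime has many categories.

**Condition 3.** (i) $\sum_r(1\wedge np_r)^{2m}\to\infty$. (ii) $0<\sup_r\tau_r\le C\inf_r\tau_r$. (iii) $\sum_rN_r^2\|\delta_r\|^4=o_P(\hat R\sup_r\tau_r^2)$.

Part (iii) is automatic under $H_0$. For probabilities of order $1/R$, part (i) says that $R\to\infty$ and $R^{2m-1}=o(n^{2m})$.

**Corollary 2.1.**

(a) Assume (G1)–(G3), and for $m=2$ assume also that $EZ_1^4>1$. Then Conditions 1 and 2 hold. For $m=1$, the fourth moment in (G2) is not needed. The normalizations of GSC satisfy $n^2v/d_{n,p}\xrightarrow{P}1$ for $m=1$ under (G4), and $n^6v/\delta_{n,p}\xrightarrow{P}1$ for $m=2$.

(b) Conditions 1 and 3 imply Condition 2.

Part (a) recovers the theorems of GSC, and gives a normal limit for means without (G4). In part (b), the dimension is arbitrary, dominant eigenvalues are allowed, and almost all observations may belong to discarded categories.

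## 3. Optimality of the Homogeneity Tests

### 3.1 Measuring the difficulty of testing

Put $\sigma=p^{m/2}$, and fix constants $0<c_1\le1\le c_2$.

**Definition 2.** The class $\mathcal P$ consists of all laws with at most $R$ categories such that
$$\sup_{\|x\|=1}E\left\{|x^T(X-\mu_r)|^{2m}\mid Y=r\right\}\le1,\qquad\|\theta_r-\theta_s\|^2\le L\quad\text{for all }r,s.$$
The subclass $\mathcal P_{\rm bal}$ has exactly $R$ categories, with $c_1/R\le p_r\le c_2/R$.

For means, some bound $L$ is necessary in $\mathcal P$, because a very rare category with a remote mean is never observed. For covariances, the moment bound already implies $\|\Sigma_r-\Sigma_s\|^2\le p$. Thus $L=\sigma$ is no restriction in that problem, and the means are arbitrary.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. For a class $\mathcal Q$, let $\rho^*(\mathcal Q)$ be the infimum of those $\rho>0$ for which some test has size at most $\alpha$ on $\mathcal Q\cap\{\mathcal D=0\}$ and power at least $1-\beta$ on $\mathcal Q\cap\{\mathcal D\ge\rho\}$. The latter set is empty for $\rho>L$, so $\rho^*\le L$.

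### 3.2 Main results for the separation rates

Put $\nu=\sigma\sqrt{R\wedge n}$ and
$$\rho_{\rm bal}=\frac{\sigma\sqrt R}{n}\left(1\vee\frac Rn\right)^{m-1},\qquad\rho_{\rm all}=\frac{\nu+(LR)^{1-1/(2m)}\nu^{1/(2m)}}{n}.$$

**Theorem 3.1.** For $m\in\{1,2\}$, $n\ge2m$, $p\ge1$, $R\ge2$, and $0<L\le\sigma$,
$$\rho^*(\mathcal P_{\rm bal})\asymp L\wedge\rho_{\rm bal},\qquad\rho^*(\mathcal P)\asymp L\wedge\rho_{\rm all}.$$
The constants depend only on $\alpha,\beta,c_1,c_2$. For a suitable constant $C_\alpha$, both rates are attained by the test that rejects when $S>C_\alpha\sigma\hat R^{1/2}$.

This test uses neither $R$, nor $L$, nor the category probabilities. In particular, discarding the small categories costs nothing in rate. For $L=\sigma$, the theorem gives the following.

| Problem | Probabilities | $\rho^*$ when $R\le n$ | $\rho^*/\sigma\to0$ if and only if |
|---|---|---|---|
| Means | comparable | $\sqrt p\,R^{1/2}/n$ | $R=o(n^2)$ |
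| Means | unrestricted | $\sqrt p\,R^{3/4}/n$ | $R=o(n^{3/2})$ |
| Covariances | comparable | $pR^{1/2}/n$ | $R=o(n^{4/3})$ |
| Covariances | unrestricted | $pR^{7/8}/n$ | $R=o(n^{7/6})$ |

For fixed $R$, these are the orders $\sqrt p/n$ and $p/n$ in the power analysis of GSC. For comparable probabilities, the upper limit on $R$ in Condition 3(i) coincides with the threshold in the table.

**Remark 1.** If the means are known, covariances have the kernel $(x-\mu_r)(x-\mu_r)^T$ of degree one. The proof in Section S4 then applies with $m=1$ and $\sigma=p$, and allows $R=o(n^2)$ and $R=o(n^{3/2})$, respectively. The smaller exponents $4/3$ and $7/6$ are therefore caused by the unknown means.

## 4. Implementation

The threshold in Theorem 3.1 uses the scale of the class and is conservative. For many categories, we replace it by a data-driven threshold. Define
$$V_r=N_r\Big(\sum_sw_sD_{rs}-\frac SN\Big),\qquad\kappa=\hat R^{-1/2}\sum_r|V_r|,\qquad\hat v=\sum_r\min(V_r^2,\kappa^2).$$
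Then $S=\sum_rV_r$, and only the pairwise statistics $D_{rs}$ are needed. The truncation stops a few strong signals from inflating $\hat v$. We reject $H_0$ when $S>z_\alpha\hat v^{1/2}$, where $z_\alpha$ is the upper-$\alpha$ normal quantile.

**Theorem 4.1.**

(a) Under Conditions 1 and 3, $\hat v/v\xrightarrow{P}1$ and $(S-B)/\hat v^{1/2}\xrightarrow{d}\mathcal N(0,1)$. In particular, under $H_0$ the rejection probability tends to $\alpha$.

(b) Suppose that Condition 3(i) holds, the laws belong to $\mathcal P$ with $L\le\sigma$, and $\mathcal D/\rho_{\rm all}\to\infty$. Then the power tends to one. The same holds with $\mathcal P_{\rm bal}$ and $\rho_{\rm bal}$.

## 5. Conclusion

Under the conditions above, categorical weighting remains valid and rate optimal when most categories are rare. Unequal probabilities and unknown means each change the detection boundary by a polynomial factor. The minimax rate for means with $L>\sqrt p$ is not determined here, and neither are the sharp constants. The calibration in Section 4 is asymptotic, and we have not examined its finite-sample accuracy numerically.

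## Supplementary Material

Constants $c,C$ may change from line to line, and do not depend on $n,p,R,L$.

### S1. Preliminary lemmas

Let $\Psi_r$ be the covariance operator of $g$, and put $\bar\tau^2=\sup_r\mathrm{tr}(\Psi_r^2)$. Write $e_r=\hat\theta_r-\theta_r$, and define $Q_r$ as $U_r$ with $g$ in place of $h$. For $r\ne s$,
$$D_{rs}=\|\delta_r-\delta_s\|^2+2\langle\delta_r-\delta_s,e_r-e_s\rangle+Q_r+Q_s-2\langle e_r,e_s\rangle .\tag{S.1}$$
Summing gives
$$S-B=\sum_rT_r-N\sum_{r\ne s}w_rw_s\langle e_r,e_s\rangle,\qquad T_r=N_r(1-w_r)Q_r+2N_r\langle\delta_r,e_r\rangle .\tag{S.2}$$

**Lemma S1.** Given the labels, for $r\neq s$,
$$\mathrm{cov}(e_r)\preceq\frac{C\Psi_r}{N_r},\qquad EQ_r^2\le\frac{C\,\mathrm{tr}(\Psi_r^2)}{N_r^2},\qquad E\langle e_r,e_s\rangle^2\le\frac{C\,\mathrm{tr}(\Psi_r\Psi_s)}{N_rN_s}.$$
Consequently,
$$E\Big(S-B-\sum_rN_rQ_r\Big)^2\le C(\bar\tau^2+\bar\tau B),\qquad v\le C(\hat R\bar\tau^2+\bar\tau B).\tag{S.3}$$

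*Proof.* We use the block representation of Hoeffding (1963). Put $k=\lfloor N_r/m\rfloor\ge2$. For an ordering of category $r$, let $g_1,\dots,g_k$ be the values of $g$ on consecutive disjoint $m$-tuples. They are i.i.d. and centered. The variables $e_r$ and $Q_r$ are the averages over all orderings of
$$\frac1k\sum_ag_a\qquad\text{and}\qquad\frac2{k(k-1)}\sum_a\Big\langle g_a,\sum_{b<a}g_b\Big\rangle .\tag{S.4}$$
Jensen's inequality gives the first two bounds, and independence gives the third. The products $\langle e_r,e_s\rangle$ are uncorrelated over distinct unordered pairs. Since $\sum_rw_r=1$ and $\|\Psi_r\|_{\rm op}\le\bar\tau$, (S.3) follows from (S.2). ∎

For a family of random variables $\xi$ with deterministic scales $s$, write $\xi\prec s$ if the ratios $\xi^2/s^2$ are uniformly integrable. Equivalently, for each $\epsilon>0$ there is one $K$ such that every member splits as $\xi'+\xi''$, with $\|\xi'\|_4\le Ks$ and $\|\xi''\|_2\le\epsilon s$. Here $\|\cdot\|_q$ is the $L^q$ norm.

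**Lemma S2.** The following hold uniformly in the number of terms and in the dimension.

(a) If $\xi_j\prec s_j$, then $\sum\xi_j\prec\sum s_j$ and $(\sum\xi_j^2)^{1/2}\prec(\sum s_j^2)^{1/2}$.

(b) If the $\xi_j$ are also martingale differences, then $\sum\xi_j\prec(\sum s_j^2)^{1/2}$.

(c) Let $A_1,A_2$ be independent random vectors with $\langle A_j,x\rangle\prec\langle x,\Lambda_jx\rangle^{1/2}$ uniformly in $x$, where $\Lambda_j\succeq0$. Then $\langle A_1,A_2\rangle\prec\{\mathrm{tr}(\Lambda_1\Lambda_2)\}^{1/2}$.

*Proof.* In (a), each squared ratio is at most a convex combination of the $\xi_j^2/s_j^2$. Such combinations are uniformly integrable.

For (b), split each $\xi_j$ by truncation and center both parts conditionally on the past. Apply Burkholder's inequality in $L^4$ to the first parts, and orthogonality to the second parts.

For (c), put $\xi=\langle A_1,A_2\rangle$, $T^2=\langle A_2,\Lambda_1A_2\rangle$, and $s^2=\mathrm{tr}(\Lambda_1\Lambda_2)$. Part (a), in an eigenbasis of $\Lambda_1$, gives $T\prec s$. Conditioning on $A_2$,
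$$E(\xi^2;|\xi|>K^2s)\le E(\xi^2;|\xi|>KT)+E(\xi^2;T>Ks)\le\epsilon_KET^2+CE(T^2;T>Ks),$$
where $\epsilon_K\to0$. After division by $s^2$, the right side tends to zero uniformly as $K\to\infty$. ∎

**Lemma S3.** Let $n\ge2m$, $\tilde N_r=N_rI(N_r\ge2m)$, and $\omega_r=E\tilde N_r$. Then
$$\omega_r\ge c\,np_r(1\wedge np_r)^{2m-1},\qquad E\hat R\asymp\sum_r(1\wedge np_r)^{2m},\qquad\mathrm{var}(\hat R)\le4E\hat R .$$
For any finite collection of vectors $x_r$,
$$E\Big\|\sum_r(\tilde N_r-\omega_r)x_r\Big\|^2\le16\sum_r\omega_r\|x_r\|^2.$$

*Proof.* For $1\le j\le4$ and $n'\ge j$, we have $P\{\mathrm{Bin}(n',q)\ge j\}\asymp(1\wedge n'q)^j$. The upper bound is a union bound. For the lower bound, divide the trials into $j$ nearly equal groups and require a success in each. This proves the first two claims, since $\omega_r=np_rP\{\mathrm{Bin}(n-1,p_r)\ge2m-1\}$.

The Efron–Stein inequality bounds a variance by the expected sum of the squared changes caused by deleting one observation. Deleting observation $i$ changes $\hat R$ by $I(N_{Y_i}=2m)$. It changes $\sum\tilde N_rx_r$ by at most $2m\|x_{Y_i}\|I(N_{Y_i}\ge2m)$ in norm. Summing the squares proves the other two claims. ∎

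### S2. Proof of Theorem 2.1

We condition on the labels. Condition 1 gives $\langle g,x\rangle\prec\langle x,\Omega_rx\rangle^{1/2}$, and hence $\Psi_r\preceq C\Omega_r$. Since $W_1=mE(g\mid X_1)$, we also have $\langle W,x\rangle\prec\langle x,\Omega_rx\rangle^{1/2}$.

*Step 1: the variance.* For distinct retained observations, let $a_{ij}=(1-w_r)/(N_r-1)$ if $Y_i=Y_j=r$, and $a_{ij}=-1/N$ otherwise. Put $a_{ii}=0$ and
$$F=\sum_{i\ne j}a_{ij}\langle W_i,W_j\rangle+2\sum_i\langle\delta_{Y_i},W_i\rangle .$$
Then $\mathrm{var}(F)=\bar v$. For $m=1$, $S-B=F$.

For $m=2$, write $g(X_i,X_j)=(W_i+W_j)/2+\zeta_{ij}$. The kernel $\zeta$ is completely degenerate, and its covariance is at most $\Psi_r$. Hence
$$e_r=\bar W_r+\bar\zeta_r,\qquad\mathrm{cov}(\bar\zeta_r)\preceq C\Omega_r/N_r^2 .$$
Also, $Q_r$ differs from the within-category average of $\langle W_i,W_j\rangle$, $i\ne j$, by completely degenerate U-statistics of orders three and four. Their kernels are multiples of $\langle W_i,\zeta_{jk}\rangle$ and $\langle\zeta_{ij},\zeta_{kl}\rangle$, so this difference has second moment at most $C\tau_r^2/N_r^3$.

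The first-order Hoeffding component of $S-B$ is the linear part of $F$, whose variance is therefore at most $v$. The second-order component is the quadratic part of $F$ plus $2\sum_rN_r\langle\delta_r,\bar\zeta_r\rangle$. This last sum has variance at most $C\sum_r\langle\delta_r,\Omega_r\delta_r\rangle\le Cv$. Thus $\bar v\le Cv$.

Call a category *large* if $N_r>K$, and *small* otherwise. Let $F_K$ be the part of $F$ that involves only large categories. By the bounds above and orthogonality across categories and across pairs, the corresponding part of (S.2) differs from $F_K$ by a variable with second moment at most
$$\frac CK\Big[\sum_r\{(1-w_r)^2\tau_r^2+N_r\langle\delta_r,\Omega_r\delta_r\rangle\}+\sum_{r\ne s}w_rw_s\mathrm{tr}(\Omega_r\Omega_s)\Big]\le\frac{C\bar v}K .\tag{S.5}$$
Taking $K=\min_rN_r-1$ completes the proof of the assertions about $v$.

*Step 2: separating the small categories.* It suffices to prove the limit along deterministic label sequences with $\eta\to0$. Indeed, the conditional characteristic functions then converge uniformly over label configurations as $\eta\to0$, and we may integrate over the labels. Rescale so that $v=1$, and take $K=\eta^{-1/2}$.

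Every small category has $\tau_r\le\eta^{1/4}$. By Lemma S1, the cross terms of (S.2) that involve a small category have second moment at most
$$C\sum_{r\text{ small}}\sum_{s\ne r}w_rw_s\tau_r\tau_s\le C\eta^{1/4}\sum_sw_s(1-w_s)\tau_s\le C\eta^{1/4}.$$
The last inequality uses $(1-w_s)\tau_s\le\bar v^{1/2}$. Together with (S.5), this gives
$$S-B=\sum_{r\text{ small}}T_r+F_K+o_{L^2}(1).$$
The two leading terms are independent, and their variances $v_1,v_2$ satisfy $v_1+v_2\to1$.

Applying Lemma S2 to (S.4) gives $Q_r\prec\tau_r/N_r$ and $T_r\prec s_r$, where
$$s_r^2=(1-w_r)^2\tau_r^2+N_r\langle\delta_r,\Omega_r\delta_r\rangle.$$
Here $\sum_rs_r^2\le C$, and $s_r^2\le\eta^{1/2}$ for small $r$. The Lindeberg condition follows. Hence the characteristic function of the sum over small categories is $e^{-t^2v_1/2}+o(1)$.

*Step 3: the large categories.* We use Lindeberg's replacement method for multilinear forms, as in Rotar' (1979). Replace the $W_i$ in $F_K$, one at a time, by independent centered Gaussian vectors with the same covariances. At step $i$, the vector being replaced enters only through its inner product with
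$$2\delta_{Y_i}+2\sum_ja_{ij}\tilde W_j,$$
where each $\tilde W_j$ is either original or Gaussian. By Lemma S2, this inner product $\xi_i$ satisfies $\xi_i\prec\iota_i^{1/2}$ both before and after the replacement, where
$$\iota_i=\langle\delta_{Y_i},\Omega_{Y_i}\delta_{Y_i}\rangle+\sum_ja_{ij}^2\mathrm{tr}(\Omega_{Y_i}\Omega_{Y_j}).$$
We have $\sum_i\iota_i\le\bar v\le C$. Since $\tau_r^2\le\eta N_r$, we also have $\max_i\iota_i\le4\eta$.

The replacement preserves the first two conditional moments of $\xi_i$. By Taylor's formula, it changes the characteristic function at $t$ by at most two terms of the form $C_tE\min(\xi_i^2,|\xi_i|^3)$. Uniform integrability makes these terms $o(\iota_i)$, uniformly in $i$. The total change is $o(1)$.

The absolute row sums of $(a_{ij})$ are at most two. After diagonalization, the Gaussian version of $F_K$ therefore equals
$$\sum_k\{\lambda_k(G_k^2-1)+b_kG_k\},$$
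with independent standard normal $G_k$, $\max_k|\lambda_k|\le2\eta^{1/2}$, and $\sum_k(2\lambda_k^2+b_k^2)=v_2$. Its log characteristic function is
$$\sum_k\Big\{-it\lambda_k-\tfrac12\log(1-2it\lambda_k)-\frac{t^2b_k^2}{2(1-2it\lambda_k)}\Big\}=-\frac{t^2v_2}2+o(1).$$
Combining this with Step 2 proves the theorem. ∎

### S3. Proof of Corollary 2.1

(a) For $m=1$, Condition 1 follows from Lemma S2(b), using only $EZ_1^2=1$.

For $m=2$, put $M=\Gamma_r^Tx\Gamma_r$ and $\tilde Z=(Z-Z')/\sqrt2$, where $Z'$ is an independent copy of $Z$. Then
$$\langle g,x\rangle=\sum_jM_{jj}(\tilde Z_j^2-1)+2\sum_j\tilde Z_j\sum_{k<j}M_{jk}\tilde Z_k\prec\|M\|$$
by Lemma S2. Furthermore,
$$\langle x,\Omega_rx\rangle=2\|M\|^2+(EZ_1^4-3)\sum_jM_{jj}^2\asymp\|M\|^2,\tag{S.6}$$
because $EZ_1^4>1$. This proves Condition 1.

In both cases, $\|\Omega_r\|_{\rm op}\asymp\|\Sigma_r\|_{\rm op}^m$ and $\tau_r^2\asymp\mathrm{tr}^m(\Sigma_r^2)$. By (G1), all categories are retained with probability tending to one, and $w_r/p_r\xrightarrow P1$. Thus, with probability tending to one,
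$$v\ge c\max_r\{\tau_r^2+N_r\langle\delta_r,\Omega_r\delta_r\rangle\}.$$
Condition (G3) gives $\max_r\|\Omega_r\|_{\rm op}=o(\max_r\tau_r)$, and Condition 2 follows.

It remains to compare the normalizations. For $m=1$, (G4) makes the last sum in (2.1) negligible, and the first two sums are $\{1+o_P(1)\}d_{n,p}/n^2$.

For $m=2$, write (S.6) as $\Omega_r=2\Lambda_r+(EZ_1^4-3)\Xi_r$, where $\Lambda_rx=\Sigma_rx\Sigma_r$ and $0\preceq\Xi_r\preceq\Lambda_r$. We have
$$2\,\mathrm{tr}(\Lambda_r\Lambda_s)=\mathrm{tr}^2(\Sigma_r\Sigma_s)+\mathrm{tr}\{(\Sigma_r\Sigma_s)^2\},\qquad\mathrm{tr}(\Xi_r\Lambda_s)=\sum_j(\Gamma_r^T\Sigma_s\Gamma_r)_{jj}^2\le\mathrm{tr}\{(\Sigma_r\Sigma_s)^2\}.$$
By (G3), $\mathrm{tr}(\Omega_r\Omega_s)=2\,\mathrm{tr}^2(\Sigma_r\Sigma_s)+o_P(v)$. Also, $\delta_r=\Sigma_r-\Sigma+d$ with $d=\sum_s(p_s-w_s)\Sigma_s$, and (G3) gives $n\langle d,\Omega_rd\rangle=o_P(v)$. Substituting these relations and (S.6) into (2.1) yields $\delta_{n,p}/n^6$, up to $o_P(v)$.

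(b) Lemma S3 gives $\hat R\xrightarrow P\infty$. By Condition 1 and Jensen's inequality, $\bar\tau\asymp\sup_r\tau_r$. By Condition 3(iii) and the Cauchy–Schwarz inequality, $B=o_P(\hat R\bar\tau)$. Now $v\ge c\bar v\ge c(\hat R-2)\bar\tau^2$, and (S.3) shows that $v\asymp\hat R\bar\tau^2$ with probability tending to one. Therefore $\eta\le C(\bar\tau^2+\bar\tau B)/v=o_P(1)$. ∎

### S4. Upper bounds in Theorem 3.1

Every law in $\mathcal P$ has $\bar\tau\le4\sigma$. For $m=1$, this follows from $\Sigma_r\preceq I$. For $m=2$, put $\xi=(X_1-X_2)/\sqrt2$ in category $r$, and let $\xi'$ be an independent copy. Then
$$\mathrm{tr}(\Psi_r^2)\le E(\xi^T\xi')^4\le4E\|\xi\|^4\le16p^2.$$
Under $H_0$, $B=0$. Hence (S.3) and Chebyshev's inequality give size at most $\alpha$ for a suitable $C_\alpha$.

For the power, put
$$\theta_0=\frac{\sum_r\omega_r\theta_r}{\sum_r\omega_r},\qquad d_r=\|\theta_r-\theta_0\|^2\le L,\qquad B_0=\sum_r\omega_rd_r .$$
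When $N>0$, we have $B=B_1-\|B_2\|^2/N$, where $B_1=\sum_r\tilde N_rd_r$ and $B_2=\sum_r\tilde N_r(\theta_r-\theta_0)$. Here $EB_1=B_0$ and $EB_2=0$. Lemma S3 gives $\mathrm{var}(B_1)\le16LB_0$ and $E\|B_2\|^2\le16B_0$.

Outside an event of probability $CL/B_0$, we thus have $B_1\ge B_0/2$ and $\|B_2\|^2\le B_0^2/(8L)$. Since $N\ge B_1/L$, it follows that
$$P(B<B_0/4)\le CL/B_0 .\tag{S.7}$$

Suppose that $\mathcal D\ge A\rho$, where $A\ge1$ and $\rho$ is $\rho_{\rm all}$ or $\rho_{\rm bal}$, according to the class. We claim that, for some $J\ge1$,
$$B_0\ge cA\sigma\sqrt J,\qquad E\hat R\le CJ.\tag{S.8}$$

For $\mathcal P$, take $J=R\wedge n$. Since $\sum_rnp_rd_r\ge n\mathcal D$, either the categories with $np_r\ge1$ or those with $np_r<1$ contribute at least $n\mathcal D/2$ to this sum. Lemma S3, with Hölder's inequality in the second case, gives
$$B_0\ge c\min\left\{n\mathcal D,\frac{(n\mathcal D)^{2m}}{(LR)^{2m-1}}\right\}\ge cA\nu .$$

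For $\mathcal P_{\rm bal}$, take $J=R(1\wedge n/R)^{2m}$. Lemma S3 gives $E\hat R\le CJ$ and
$$B_0\ge cn\mathcal D(1\wedge n/R)^{2m-1}\ge cA\sigma\sqrt J.$$
If $R\le n$, then $J=R$. If $R>n$, then $\sigma/\sqrt J=\rho_{\rm bal}\le\mathcal D\le\sigma$. In either case $J\ge1$, which proves (S.8).

Since $L\le\sigma$, (S.7), (S.8), and Markov's inequality give
$$P\big(B>c\sqrt A\,\sigma\hat R^{1/2}\big)\ge1-C/A .\tag{S.9}$$
On this event, (S.3) gives $v/B^2\le C/\sqrt A$. By Chebyshev's inequality, $S\ge B/2$ except with conditional probability $C/\sqrt A$. A sufficiently large constant $A$ therefore yields power at least $1-\beta$. ∎

### S5. Lower bounds in Theorem 3.1

Let $\gamma=\mathcal N(0,I_p)$, and let $\theta_*$ be its parameter, which is $0$ or $I_p$. For a prior $\Pi$ on laws in $\mathbb R^p$, put $\Pi^{(k)}=\int P^{\otimes k}\,d\Pi(P)$. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The metric $H$ bounds total variation, and $H^2\le\min(2,\chi^2)$. Moreover, $H^2$ is jointly convex and is subadditive over products.

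**Lemma S4.** Let $0<\Delta\le c_0\sigma$, where $c_0=1/5000$. There are priors $\Pi_0,\dots,\Pi_3$, on laws whose unit projections have fourth central moments bounded by an absolute constant, such that:

1. $\theta(P)=\theta_*$ under $\Pi_0$ and $\Pi_3$, and $\|\theta(P)-\theta_*\|^2=\Delta$ under $\Pi_1$ and $\Pi_2$.
2. $H(\Pi_2^{(k)},\gamma^{\otimes k})\le Ck\Delta/\sigma$ for all $k$.
3. $\Pi_0^{(k)}=\Pi_1^{(k)}$ for $k<2m$, and $H(\Pi_0^{(k)},\Pi_1^{(k)})\le C^k\Delta/\sigma$ for all $k$.
4. $\int(d\Pi_1^{(k)}-d\Pi_0^{(k)})^2/d\Pi_3^{(k)}\le C\Delta^2/\sigma^2$ for $k<4m$.

*Proof.* Consider the following densities relative to $\mathcal N(0,1)$:
$$f_{a,b}(y)=1+a\sqrt e\,\sin y+b(1-\sqrt e\,\cos y),\qquad|a|\le\tfrac15,\quad|b|\le\tfrac1{50}.$$
They take values in $[1/2,3/2]$, and have mean $a$ and variance $1+b-a^2$. For a standard normal pair $(y,y')$ with correlation $z$,
$$Ef_{a,b}(y)f_{a',b'}(y')=1+aa'\sinh z+bb'(\cosh z-1).\tag{S.10}$$

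*Means.* Put $t^2=\Delta/p$. Let $\Pi_0=\Pi_3$ be the point mass at $\gamma$. Let $\Pi_1=\Pi_2$ select the density $\prod_jf_{\pm t,0}(x_j)$ relative to $\gamma$, with independent uniform signs. Then $\Pi_1^{(1)}=\gamma$. By (S.10), with a uniform sign $\varepsilon$,
$$1+\chi^2(\Pi_1^{(k)},\gamma^{\otimes k})=\{E(1+\varepsilon t^2\sinh1)^k\}^p\le\cosh^p(kt^2\sinh1)\le\exp(k^2\Delta^2/p).$$
All four claims follow.

*Covariances.* Put $\ell=\lceil p/2\rceil$ and $t^4=4\Delta/\ell$, so that $t\le1/5$. Draw a uniformly distributed orthonormal frame $u_1,\dots,u_\ell$. Independently, draw $f_1,\dots,f_\ell$ i.i.d. from a prior $\pi$. Let $P$ have density $\prod_jf_j(u_j^Tx)$ relative to $\gamma$. We define $\Pi_0,\Pi_1,\Pi_2$ by the following choices of $\pi$.

- Under $\pi_0$, $f=f_{ts,t^2/2}$, where $s=\pm2^{-1/2}$ with equal probabilities.
- Under $\pi_1$, $f=f_{ts,t^2/2}$, where $s=-1,0,1$ with probabilities $1/4,1/2,1/4$.
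- Under $\pi_2$, $f=f_{0,\pm t^2/2}$ with equal probabilities.

The point mass $\pi_*$ at $f=1$ yields $\gamma$. The variance along $u_j$ is $1$ under $\pi_0$, and $1\pm t^2/2$ under $\pi_1$ and $\pi_2$. This proves claim 1 for these three priors. Note that the two laws of $s$ have the same first three moments.

To compare two choices $\pi$ and $\pi'$, change the prior of one $f_j$ at a time, and condition on $(u_i,f_i)$ for $i\ne j$. The coordinates of the $k$ observations along these $u_i$ have the same law in both experiments, and are independent of the remaining coordinates. The latter lie in a space of dimension $q=p-\ell+1\ge\ell$. Relative to the standard Gaussian law, they have density
$$F_\pi(x_1,\dots,x_k)=E_uE_{f\sim\pi}\prod_{i=1}^kf(u^Tx_i)$$
or $F_{\pi'}$, where $u$ is uniform on the unit sphere of $\mathbb R^q$. By convexity and the triangle inequality, the Hellinger distance between the full $k$-observation mixtures is at most $\ell H(F_\pi,F_{\pi'})$. For independent $u,u'$, the variable $z=u^Tu'$ satisfies
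$$Ez^4=\frac3{q(q+2)}\le\frac3{\ell^2}.$$

If $kt^4\le1$, then (S.10) gives
$$\chi^2(F_{\pi_2},F_{\pi_*})=E\{1+\varepsilon t^4(\cosh z-1)/4\}^k-1\le E\cosh(kt^4z^2)-1\le3k^2t^8/\ell^2 .$$
Thus $H(\Pi_2^{(k)},\gamma^{\otimes k})\le Ckt^4$. This bound is trivial when $kt^4>1$. Since $t^4\le8\Delta/\sigma$, claim 2 follows.

Next, (S.10) and the binomial theorem give, in Gaussian $L^2$,
$$\|F_{\pi_1}-F_{\pi_0}\|_2^2=\sum_{j=0}^k\binom kj(E_{\pi_1}s^j-E_{\pi_0}s^j)^2\,E\Big[(t^2\sinh z)^j\{1+t^4(\cosh z-1)/4\}^{k-j}\Big].$$
The terms with $j\le3$ vanish, so the sum is zero for $k\le3$. In general, $|\sinh z|\le2|z|$ shows that it is at most $C^kt^8/\ell^2$. Because $F_{\pi_0}\ge2^{-k}$, we have $H^2(F_{\pi_0},F_{\pi_1})\le2^k\|F_{\pi_1}-F_{\pi_0}\|_2^2$. Claim 3 follows.

To define $\Pi_3$, draw $P$ from $(\Pi_0+\Pi_1)/2$ and return
$$\tfrac12P+\tfrac12\mathcal N\{\mu(P),\,2I_p-\Sigma(P)\}.$$
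This law has covariance $I_p$, and $\Pi_3^{(k)}\ge2^{-k-1}(\Pi_0^{(k)}+\Pi_1^{(k)})$. Claim 4 now follows from claim 3 and the inequality $(x-y)^2/(x+y)\le2(\sqrt x-\sqrt y)^2$.

Finally, each law above either has independent coordinates with bounded fourth moments in some orthonormal basis, or is a mixture of two such laws with a common mean. This gives the moment bound. ∎

Multiplying $X$ by a small absolute constant enforces the moment bound in Definition 2. It reduces all distances by a constant factor, so we omit it from the notation. We always take $\Delta\le c_0L$. Then Lemma S4 applies, and all squared distances are at most $4\Delta\le L$.

*Poissonization.* Give the categories independent random pairs $(\lambda_r,P_r)$, and observe $\mathrm{Poisson}(\lambda_r)$ draws from $P_r$. Suppose that $\sum_r\lambda_r\ge Kn$ always, where $K\ge2$. By Chebyshev's inequality, the total count is below $n$ with probability at most $4/K$. Otherwise, given the pairs, the first $n$ observations in a random ordering form an i.i.d. sample with $p_r=\lambda_r/\sum_s\lambda_s$.

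Fix $\epsilon=4/K=(1-\alpha-\beta)/4$. Suppose that a null prior has $\mathcal D=0$, and an alternative prior has $\mathcal D\ge\rho$ with probability at least $1-\epsilon$. A test with errors $\alpha,\beta$ at separation $\rho$ would force the two Poisson mixtures to have total variation distance at least $2\epsilon$. Hence $\rho^*\ge\rho$ whenever their Hellinger distance is below $2\epsilon$. We apply this to three designs.

*Design 1: common categories.* Use $R'=R\wedge n$ categories, each with intensity $\lambda=Kn/R'$. Under the null, all laws are $\gamma$. Under the alternative, $\lfloor R'/2\rfloor$ fixed categories instead draw their laws from $\Pi_2$, so that $\mathcal D\ge2\Delta/9$. By claim 2,
$$H^2\le CR'(\lambda+\lambda^2)\Delta^2/\sigma^2\le C(n\Delta/\nu)^2 .$$
Choosing $\Delta=c(L\wedge\nu/n)$ gives $\rho^*(\mathcal P)\ge c(L\wedge\nu/n)$. For $R\le n$, the design belongs to $\mathcal P_{\rm bal}$, and $\nu/n=\rho_{\rm bal}$.

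*Design 2: equally rare categories.* Let $R>n$, and give each of $R$ categories intensity $\lambda=Kn/R\le K$. Under the null, draw all laws from $\Pi_0$. Under the alternative, use $\Pi_1$ for $\lfloor R/2\rfloor$ fixed categories. Again $\mathcal D\ge2\Delta/9$. By claim 3,
$$H^2\le R\sum_{k\ge2m}\frac{\lambda^k}{k!}\frac{C^{2k}\Delta^2}{\sigma^2}\le CR\Big(\frac nR\Big)^{2m}\frac{\Delta^2}{\sigma^2}=C\Big(\frac\Delta{\rho_{\rm bal}}\Big)^2 .$$
Taking $\Delta=c(L\wedge\rho_{\rm bal})$ completes the lower bound for $\mathcal P_{\rm bal}$.

*Design 3: rare categories hidden among more frequent ones.* If $LR\le\nu$, then $\rho_{\rm all}\le2\nu/n$, and Design 1 suffices. Otherwise, for a small constant $c_*\le1$, put
$$\Delta=c_0L,\qquad\varpi=\frac{\epsilon(R\wedge n)}{2R},\qquad\lambda=c_*\min\Big\{\frac nR,\Big(\frac\nu{LR}\Big)^{1/(2m)}\Big\}\le1 .$$
Category $R$ has intensity $Kn$ and law $\gamma$. Each other category is independently *heavy* with probability $\varpi$, and *light* otherwise. A heavy category has intensity one and a law drawn from $\Pi_3$. A light category has intensity $\lambda$, and a law drawn from $\Pi_0$ under the null and from $\Pi_1$ under the alternative.

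For one such category, the two measures on samples of size $k$ are
$$\frac{\varpi e^{-1}}{k!}\Pi_3^{(k)}+\frac{(1-\varpi)e^{-\lambda}\lambda^k}{k!}\Pi_j^{(k)},\qquad j=0,1.$$
They coincide for $k<2m$. For $2m\le k<4m$, claim 4 and the inequality $(\sqrt x-\sqrt y)^2\le(x-y)^2/x$ bound their contribution to $H^2$ by $C\lambda^{2k}\Delta^2/(\varpi\sigma^2)$. For $k\ge4m$, removing the common summand can only increase the distance, and claim 3 gives the bound $\lambda^kC^{2k}\Delta^2/(k!\sigma^2)$. Summing over $k$ and over categories,
$$H^2\le\frac{CR\lambda^{4m}\Delta^2}{\varpi\sigma^2}\le C\lambda^{4m}\Big(\frac{LR}\nu\Big)^2\le Cc_*^{4m}.$$
This is small enough when $c_*$ is small.

By Markov's inequality, with probability at least $1-\epsilon$ there are at most $(R-1)(R\wedge n)/(2R)$ heavy categories. On that event, the total intensity is at most $(K+2)n$, and at least $R/4$ categories are light. Pairing the light categories with category $R$ shows that, under the alternative,
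$$\mathcal D\ge\frac{Kn\cdot R\lambda/4}{(K+2)^2n^2}\,\Delta\ge c\min\Big\{L,\frac{(LR)^{1-1/(2m)}\nu^{1/(2m)}}n\Big\}.$$
Together with Design 1, this proves $\rho^*(\mathcal P)\ge c(L\wedge\rho_{\rm all})$. ∎

### S6. Proof of Theorem 4.1

Put $q_r=N_rQ_r$, $b_r=N_r\|\delta_r\|^2$, and $\bar e=\sum_sw_se_s$. By (S.1), $V_r=q_r+b_r+\varepsilon_r$, where
$$\frac{\varepsilon_r}{N_r}=2\langle\delta_r,e_r-\bar e\rangle-2w_rQ_r+\sum_sw_s^2Q_s-2\sum_{s\ne r}w_s\langle e_r,e_s\rangle+\sum_{s\ne t}w_sw_t\langle e_s,e_t\rangle .$$
Multiply each term by $N_r$ and apply Lemma S1. The first term then has conditional second moment at most $C\bar\tau b_r$, and each of the others at most $Cw_r\bar\tau^2$. Hence, given the labels,
$$E\sum_r\varepsilon_r^2\le C(\bar\tau^2+\bar\tau B).\tag{S.11}$$

(a) Section S3 shows that $\hat R\xrightarrow P\infty$ and $B=o_P(\hat R\bar\tau)$, and that $v\asymp\hat R\bar\tau^2$ with probability tending to one. By (S.3), the conditional variances satisfy $\sum_rEq_r^2/v\xrightarrow P1$.

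Given the labels, the $q_r$ are independent, and $q_r\prec\bar\tau$ by Section S2. The weak law for uniformly integrable arrays and a union bound give
$$\sum_rq_r^2/v\xrightarrow P1,\qquad\max_r|q_r|=o_P(v^{1/2}).$$
For every $\epsilon>0$, uniform integrability also gives $Eq_r^2\le K_\epsilon\bar\tau E|q_r|+\epsilon\bar\tau^2$. Therefore $\sum_rE|q_r|\ge c\hat R\bar\tau$. By Chebyshev's inequality, $\sum_r|q_r|\ge c\hat R\bar\tau$ with probability tending to one.

Condition 3(iii) and (S.11) give $\sum_r(V_r-q_r)^2=o_P(v)$, so these three conclusions about $q_r$ also hold for $V_r$. In particular, $\kappa\ge cv^{1/2}>\max_r|V_r|$ with probability tending to one. On that event $\hat v=\sum_rV_r^2$. Thus $\hat v/v\xrightarrow P1$, and Theorem 2.1 and Corollary 2.1(b) give the normal limit.

(b) Lemma S3 gives $\hat R\xrightarrow P\infty$, and (S.9) gives $B/(\sigma\hat R^{1/2})\xrightarrow P\infty$. Since $\bar\tau\le4\sigma$, (S.3) yields $S/B\xrightarrow P1$.

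Put $Z_*^2=\sum_r(V_r-b_r)^2$. Lemma S1 and (S.11) give $Z_*=o_P(B)$. Since $b_r\ge0$ and $\sum_rb_r=B$,
$$\kappa\le B\hat R^{-1/2}+Z_*=o_P(B),\qquad\hat v\le2Z_*^2+2\kappa B=o_P(B^2).$$
The rejection probability therefore tends to one. ∎
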